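# Factual Recall from Markov Grammars: How Much Can One Attention-Only Layer Read?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the contextual recall framework of Vasudeva et al. (2026), pretraining sequences indicate which attribute to recall through $S$ grammar tokens drawn from a type-specific Markov chain. Their one-layer analysis replaces the chain by an explicit relation token. We determine how far their construction extends when the chains are restored.

For fixed chains with positive transition probabilities, every one-layer attention-only model with $H$ heads has recall error at least $\exp(-S\mathcal E-O(H\log^3S))$, at any width and precision. Here $\mathcal E$ is an explicit exponent determined by the large deviations of token frequencies. A number of heads independent of $S$ attains this exponent. For generic chains and $H$ between a constant multiple of $\log S$ and $S$, the dependence on $H$ is also tight up to the logarithmic factor.

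In contrast, two layers attain the Bayes error with $G+3$ heads, where $G$ is the size of the grammar vocabulary. For a fixed number of chains drawn from a symmetric Dirichlet prior with fixed parameter, the Bayes exponent exceeds $\mathcal E$ by a factor $\Omega(G)$ in probability.

## 1 Introduction

To recall a fact, a language model must first work out which fact is wanted. The prompts `[Louvre, first opened in]` and `[Louvre, stands in the centre of]` have the same subject, and the intervening words select the answer.

Vasudeva et al. (2026) model these words as a sample from a Markov chain, with one chain per attribute type. They pretrain two-layer transformers on such data and show that finetuning produces *contextual recall*, in which the type is inferred from example pairs. Longer samples and better separated chains improve performance.

Their theory concerns a single attention-only layer, and a simpler grammar in which one token names the type. A subject head and a relation head then recall facts perfectly (their Proposition 1), and their finetuning theorem starts from this construction. This leaves a question between the theory and the experiments:

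> *How well can one attention layer recall facts when the attribute type must be read from the Markov grammar? How much do additional heads help?*

Existing lower bounds do not settle this. Communication arguments need bounded width and precision, whereas one real-valued attention output can encode the whole prompt. Arguments based only on polynomial degree also fail, because the optimal test between two chains is quadratic in the one-hot tokens. Appendix A discusses related work.

**Contributions.** Section 2 describes the setting, in which the chains are fixed and have positive entries.

In Section 3, we find the optimal error exponent of one attention-only layer whenever $H_0\le H=o(S/\log^3S)$, where $H_0$ depends only on the chains. Throughout this range, the exponent is attained by counting tokens and ignoring their order. For generic chains, linearly many heads do strictly better, so the range is nearly the largest possible. We also compare one layer with two and bound the gap under the Dirichlet prior.

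In Section 4, we explain the construction and the lower bound. The lower bound follows from a general theorem on testing Markov chains with polynomials in a few additive statistics. Complete proofs are in Appendix B.

## 2 Data Generation Process and Model

**Sequences.** There are $L\ge2$ attribute types, with disjoint sets of attribute tokens. Subject $s$ has attribute $a^\ell(s)$ of type $\ell$. The grammar vocabulary $\mathcal G$ has size $G\ge2$. Type $\ell$ has a transition matrix $K_\ell$ whose entries are at least $\kappa>0$. Dirichlet samples have positive entries almost surely. Write $P_\ell$ for the law of this chain with a uniform first token.

Draw $\ell$ uniformly and then $g_{1:S}\sim P_\ell$. The prompt is
$$X=[\text{prefix},\ s,\ g_1,\dots,g_S,\ \text{sep}],$$
and the target is $a^\ell(s)$. The prefix has fixed length and may contain earlier facts. The pair (prefix, $s$) is independent of $(\ell,g)$. All results hold with or without the final separator, so they cover both pretraining formats of Vasudeva et al.

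The *error* is the probability that the largest logit is not the target. Ties are broken by a fixed order.

**Model.** On input $x_1,\dots,x_T$, a one-layer attention-only model outputs the logits
$$f(X)=\sum_{h=1}^H\frac{\sum_{i}e^{\sigma_h(x_i,i,x_T)}\,v_h(x_i,i,x_T)}{\sum_{i}e^{\sigma_h(x_i,i,x_T)}}.\tag{1}$$
Our lower bound allows arbitrary real scores $\sigma_h$ and value vectors $v_h$. This covers every width, precision and positional encoding, as well as a residual connection.

Our constructions use only the *restricted model*, in which each score is a token term plus a relative-position term and each value depends only on the token $x_i$. The one-hot architecture of Vasudeva et al. realizes every restricted model.

**Two exponents.** For a distribution $\mu$ on $\mathcal G$, let
$$I_\ell(\mu)=\sup_{v>0}\ \sum_{b\in\mathcal G}\mu(b)\log\frac{v(b)}{(K_\ell v)(b)}.$$
This is the rate function of Donsker & Varadhan (1975) for the token frequencies of chain $\ell$. Define the *frequency exponent*
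$$\mathcal E=\min_{\ell\ne\ell'}\mathcal E_{\ell\ell'},\qquad \mathcal E_{\ell\ell'}=\min_\mu\max\{I_\ell(\mu),I_{\ell'}(\mu)\}.$$

The Bayes error is $e^{-S\mathcal B+o(S)}$, where
$$\mathcal B=\min_{\ell\ne\ell'}\max_{0\le\lambda\le1}\ -\log\varrho\big(K_\ell^{1-\lambda}\circ K_{\ell'}^{\lambda}\big).$$
Here the powers and the product are entrywise, and $\varrho$ is the spectral radius. This is the classical Chernoff exponent for two chains (Koopmans, 1960), applied to the closest pair.

Call the chains *generic* if no entrywise ratio $K_\ell/K_{\ell'}$ with $\ell\neq\ell'$ has rank one. Dirichlet samples are generic almost surely. Constants $c$ and $C$ depend only on the chains and may change between occurrences.

## 3 Main Results

### 3.1 The optimal error of one layer

**Theorem 1.** *Fix positive transition matrices $K_1,\dots,K_L$. There are constants $C$, $H_0$ and $c\ge0$ such that the following hold for all $S\ge3$.*

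*(a) Every model of the form (1) with $H\ge1$ heads has error at least*
$$\exp\big(-S\mathcal E-CH\log^3S\big).$$

*(b) For every $H\ge H_0$, some restricted model with $H$ heads has error at most*
$$\exp\big(-S\mathcal E-c\min\{H,S\}+C\log S\big).$$

*If the chains are generic, then $c>0$. If $L=2$, then $H_0=2$.*

Write $\mathrm{err}(S,H)$ for the least achievable error. The theorem gives
$$\frac1S\log\frac1{\mathrm{err}(S,H)}\longrightarrow\mathcal E\qquad\text{whenever } H_0\le H=o(S/\log^3S).$$
For generic chains, $C'\log S\le H\le S$ and a sufficiently large constant $C'$, it also determines the next term up to powers of $\log S$:
$$\log\frac1{\mathrm{err}(S,H)}=S\mathcal E+\widetilde\Theta(H).$$

> **Finding 1.** For fixed positive chains, one attention-only layer needs $\Omega(S/\log^3S)$ heads to improve on the exponent attained by counting tokens.

### 3.2 Effect of depth

**Proposition 1.** *A restricted one-layer model with $(G+1)(S-1)+1$ heads attains the Bayes error. So does a two-layer attention-only model with residual connections and $G+3$ heads in total. For generic chains, $\mathcal B>\mathcal E$.*

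For generic chains, Bayes-optimal recall therefore takes $\widetilde\Theta(S)$ heads in one layer, while two layers need only a number independent of $S$.

### 3.3 Effect of the data distribution

The distance between the transition matrices does not control $\mathcal E$. Take $G=L=2$ and $0<\varepsilon<1/2$. Let one chain repeat its last token with probability $1-\varepsilon$, and let the other switch with that probability.

As $\varepsilon\to0$, the matrices become as far apart as possible, and $\mathcal B=-\log\big(2\sqrt{\varepsilon(1-\varepsilon)}\big)\to\infty$. Yet both chains have the uniform stationary law, so $\mathcal E=0$. Every one-layer model has error at least $\exp(-CH\log^3S)$.

A large gap also occurs under the Dirichlet sampling scheme of Vasudeva et al.

**Proposition 2.** *Fix $L$, $\alpha>0$ and $\delta\in(0,1)$. Draw all rows of all $K_\ell$ independently from $\mathrm{Dirichlet}(\alpha,\dots,\alpha)$. As $G\to\infty$, with probability at least $1-\delta-o(1)$,*
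$$\mathcal E\le\frac4{\delta\alpha G},\qquad \mathcal B\ge\log\frac{\alpha\,\Gamma(\alpha)^2}{\Gamma(\alpha+\frac12)^2}-o(1).$$

The last logarithm is positive, and equals $\log(4/\pi)$ when $\alpha=1$.

> **Finding 2.** For such chains, as the target error tends to zero, one attention-only layer with $o(S/\log^3S)$ heads needs $\Omega(G)$ times as many grammar tokens as two layers.

## 4 Mechanistic Analysis

**Construction.** We keep the division of labour used by Nichani et al. (2024) and Vasudeva et al. A subject head restricts the answer to the subject's $L$ attributes, and the other heads choose a type.

*Proof sketch of Theorem 1(b).* A bounded number of **frequency heads** evaluate a fixed polynomial in the token frequencies. We choose polynomials that have the same tangent planes as the $I_\ell$ at the frequencies where two types are most easily confused. This attains $\mathcal E$.

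Each further group of $G+1$ **transition heads** evaluates the log-likelihood of one transition. For generic chains, each group reduces the error bound by a constant factor.

**Lower bound.** Fix the last token. Each head then contributes a ratio of two sums over positions to the difference of two logits. After clearing denominators, the comparison is the sign of a degree-$H$ polynomial in $2H$ such sums. The next theorem covers all tests of this kind.

**Theorem 2.** *Fix positive transition matrices $K_1,K_2$. Let $n\ge2$ and $k,D\ge1$. Let $\phi_1,\dots,\phi_n:\mathcal G\to\mathbb R^k$ be arbitrary, let $p$ be a real polynomial of degree at most $D$, and put $F(g)=p\big(\sum_i\phi_i(g_i)\big)$. Then*
$$P_1(F\le0)+P_2(F>0)\ \ge\ \exp\big(-n\mathcal E_{12}-Ck\log^2n\,\log(Dn)\big).$$

*Proof sketch.* We first tilt the chains so that they share a stationary law $\mu$, which costs $n\mathcal E_{12}$ in the exponent. The tilted chains regenerate often. This lets us split the positions into $O(\log n)$ groups, each of which is i.i.d. under both chains.

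Next consider fully independent tokens. We rescale $F$ group by group, putting high-degree monomial features in radial isotropic position. A polynomial in the rescaled function gives a bounded, nonnegative function $W$ that is concentrated on one sign of $F$. The logarithms of its rank and of its inverse mean are both $\widetilde O(k)$.

Finally, we introduce dependence between tokens through a complex parameter. Low rank bounds the mean of $W$ on the unit disc. The three-circles theorem then shows that this mean cannot be too small under either chain. Both chains thus give appreciable probability to the same sign of $F$, and that sign is an error for one of them.

Theorem 2 also applies when heads of dimension $d_h$ are followed by a polynomial readout of degree $D'$. In that case $k=H(d_h+1)$ and $D=HD'$.

## 5 Discussion and Conclusion

For positive chains, the one-layer construction of Vasudeva et al. extends to Markov grammars with exponent $\mathcal E$, and no choice of weights improves this exponent without nearly linearly many heads. Their two simplifications are therefore linked: the relation token removes a part of the task on which a second layer provably helps.

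Our results concern expressivity, and we do not show that training finds the constructions. The constants depend on the chains, so the bounds make no numerical prediction at a particular length such as $S=80$. The lower bound does not cover ReLU MLPs. Extending it to them, and removing the factor $\log^3S$, are natural next steps.

## A Related Work

**Factual recall.** The data model of Vasudeva et al. (2026) combines the relations of Nichani et al. (2024) with the Markov templates of Behnia et al. (2025). Ravfogel et al. (2026) study recall with explicit relations, and Huang et al. (2026) study relations inferred from example pairs. Our question concerns relations inferred from the grammar.

**Transformers on Markov data.** N. Rajaraman et al. (2024) and Ekbote et al. (2025) construct shallow transformers that estimate an unknown chain in context. The one-layer lower bounds of N. Rajaraman et al. and Sanford et al. (2024) are communication bounds, which weaken as width or precision grows. Here the candidate chains are known, width and precision are unrestricted, and we determine the exponent of the average error.

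**Head complexity.** Kozachinskiy et al. (2025) prove size lower bounds at infinite precision. Hsu (2026) and R. Rajaraman et al. (2026) bound head counts by treating attention as a rational function, and we take the step of clearing denominators from this line of work. Their head bounds concern parity, related tasks, and typical Boolean functions. R. Rajaraman et al. also compute monomials with individual heads, in the same spirit as our transition heads.

**Proof techniques.** The closest statistical precedent is distributed testing at zero rate (Shalaby & Papamarcou, 1992; 1994), where optimal exponents are found by matching marginals. Those results limit the number of bits communicated. Theorem 2 allows exact real statistics and limits the degree of the decision rule.

Lemma 3 is a known form of radial isotropy (Barthe, 1998; Forster, 2002), and we include its proof for completeness. Lemma 4 combines it with tensor powers, as used by Barvinok (2003). It serves as a substitute for the large monochromatic rectangles of Alon et al. (2005), whose linearization argument would lose a factor doubly exponential in $H$ here.

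Lemma 5 plays the role of reverse hypercontractivity (Mossel et al., 2006) for low-rank functions. Extrapolating an average of a low-rank matrix follows Razborov (2003), and Polyanskiy et al. (2017) use Hadamard's theorem for statistical extrapolation. Lemmas 1 and 2 are routine large-deviation calculations.

## B Analysis for the Attention-Only Model

The helper lemmas are stated and proved in Section B.4.

### B.1 The lower bound

**Proof of Theorem 2.** Put $\Lambda=k\log^2n\log(Dn)$. Every string has probability at least $\kappa^n$ under both chains, so the left side is at least $\kappa^n$. We may therefore assume that $n$ is large and $\Lambda\le n$. After subtracting a small positive constant from $p$, we may also assume that $F$ never vanishes. This does not change the set $\{F>0\}$.

*Step 1: tilting.* Take $\mu$ from Lemma 2, and let $v_\ell,\chi_\ell,\tilde K_\ell$ be given by Lemma 1 at $\mu$. Let $\tilde P_\ell$ be the law of the stationary chain with kernel $\tilde K_\ell$. Identity (6) telescopes along a string and gives
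$$P_\ell(g)\ge c\,\tilde P_\ell(g)\exp\Big(-\sum_{i=1}^n\chi_\ell(g_i)\Big),\qquad \langle\mu,\chi_\ell\rangle=\mathcal E_{12}.\tag{2}$$

*Step 2: regeneration.* Let $\Pi$ be the matrix whose rows all equal $\mu$. For a small constant $\epsilon>0$, write
$$\tilde K_\ell=\epsilon\Pi+(1-\epsilon)K'_\ell\qquad(\ell=1,2).$$
Each $K'_\ell$ is positive and stochastic, with stationary law $\mu$.

We can sample $\tilde P_\ell$ by cutting each edge $(i,i+1)$ independently with probability $\epsilon$, and then running independent stationary $K'_\ell$ chains on the resulting intervals. The law of the cuts does not depend on $\ell$.

Put $t=\lceil\epsilon^{-1}\log(2n)\rceil$. With probability at least $1-n(1-\epsilon)^t\ge1/2$, all intervals have length at most $t$. Fix such a set of cuts. For $j\le t$, let $x_j$ list the $j$th tokens of all intervals that have one. Under $Q=\mu^{\otimes n}$, the variables $x_1,\dots,x_t$ are independent. Moreover, $F=p(z_1+\dots+z_t)$, where $z_j\in\mathbb R^k$ depends only on $x_j$.

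*Step 3: balancing the counts.* Let $n_j$ be the length of $x_j$. Choose nonnegative integer counts that sum to $n_j$ and differ from $n_j\mu$ by at most one in each coordinate. Let $A_j$ be the event that $x_j$ has these counts.

If $n_j\ge1$ and $\nu_j$ is the corresponding frequency vector, the standard type-class bound gives
$$Q(A_j)\ge(n_j+1)^{-G}e^{-n_j\mathrm{KL}(\nu_j\|\mu)}.$$
Bounding KL by the chi-square divergence gives $n_j\mathrm{KL}(\nu_j\|\mu)\le C$. Hence $A=\prod_jA_j$ has $Q(A)\ge n^{-Ct}$. Also, $A$ is contained in
$$\Omega=\Big\{g:\ \sum_i\chi_\ell(g_i)\le n\mathcal E_{12}+Ct\ \text{ for }\ell=1,2\Big\},$$
which does not depend on the cuts.

*Step 4: a common sign.* Apply Lemma 4 under $Q$ with $m=n^2$. It gives a sign $\sigma$ and a function $W$ of rank at most $R$, where $\log R\le Ck\log(Dn)$. By Lemma 5, for both values of $\ell$,
$$\tilde P_\ell(\Omega,\ \sigma F>0\mid\text{cuts})\ \ge\ c\Big(\tfrac12n^{-Ct}R^{-2t}\Big)^{C\log n}-16^{-n^2}\ \ge\ e^{-C\Lambda}.$$
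The last inequality uses $t=O(\log n)$, $\Lambda\le n$, and that $n$ is large.

Use this bound with $\ell=1$ if $\sigma=-1$, and with $\ell=2$ otherwise. Averaging over the cuts yields
$$\tilde P_1(\Omega,\ F<0)+\tilde P_2(\Omega,\ F>0)\ge\tfrac12e^{-C\Lambda}.$$
Combining this with (2) proves the theorem. ∎

**Proof of Theorem 1(a).** Number the types so that $\mathcal E_{12}=\mathcal E$. Condition on the prefix and the subject $s$, and consider only prompts in which $g_S$ is one fixed token. The last token of the prompt is now fixed in either format. Under each type, a string $g_{1:S-1}$ followed by this token has probability at least $\kappa P_\ell(g_{1:S-1})$.

The logit of $a^1(s)$ minus that of $a^2(s)$ has the form $\sum_hN_h/D_h$. Each $N_h$ and $D_h$ is a sum of functions of single tokens among $g_1,\dots,g_{S-1}$, with constants absorbed into the first summand. Since $D_h>0$, the difference has the sign of
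$$F=\sum_hN_h\prod_{h'\ne h}D_{h'}.$$
By symmetry, assume that $a^2(s)$ wins ties. The conditional error is then at least $(\kappa/L)\,[P_1(F\le0)+P_2(F>0)]$. Apply Theorem 2 with $n=S-1$, $k=2H$ and $D=H$, and average over the prefix and subject. ∎

### B.2 Constructions

We say that some heads *compute* a function if they approximate it uniformly to any desired accuracy, with their number fixed. Large negative position terms confine a head to any chosen set of positions.

**Subject head.** One head attends to the position of $s$ and adds a large constant to the logits of $a^1(s),\dots,a^L(s)$. The other heads produce a vector $y\in\mathbb R^L$ and add $y_\ell$ to every attribute of type $\ell$. The prediction is then $a^\ell(s)$ for an $\ell$ that maximizes $y_\ell$.

**Frequency heads.** Let $\hat\mu$ be the frequency vector of $g_1,\dots,g_N$. One head with uniform attention on these positions computes any linear map of $\hat\mu$.

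For higher degrees, fix $\theta\in\mathbb R^G$ and $u\in\mathbb R^L$. Give token $b$ the score $\log(1+\tau\theta_b)$ and the value $u/(1+\tau\theta_b)$, where $\tau$ is small. On the same positions, this head returns $u/(1+\tau\langle\theta,\hat\mu\rangle)$.

The divided difference over $\tau=0,\eta,\dots,r\eta$ uses $r+1$ heads and tends to $(-1)^r\langle\theta,\hat\mu\rangle^ru$ as $\eta\to0$. Powers of linear forms span all polynomials. Hence any multiple of a fixed polynomial map of $\hat\mu$ is computed by a number of heads independent of $N$.

**Transition heads.** Put $\psi(b,b')=(\log K_\ell(b,b'))_{\ell\le L}$. Fix a position $i$. For each $b\in\mathcal G$, use a head with:

- position terms $0$ at $g_i$, $-\beta$ at $g_{i+1}$, and $-4\beta$ elsewhere;
- token term $-2\beta$ for $b$, and $0$ for other tokens;
- value $\psi(b,b')$ on each grammar token $b'$.

As $\beta\to\infty$, this head returns $\psi(b,g_{i+1})$ if $g_i=b$, and $\psi(b,g_i)$ otherwise. The sum of these $G$ heads is
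$$\psi(g_i,g_{i+1})+\sum_{b\ne g_i}\psi(b,g_i).$$
One more head attends to $g_i$ and subtracts the last sum. So $G+1$ heads compute $\psi(g_i,g_{i+1})$.

**Proof of Theorem 1(b).** Let $Z$ consist of the points given by Lemma 2, one for each unordered pair of types. For $z\in Z$, let $\chi_{\ell,z}$ be the gradient of $I_\ell$ at $z$ from Lemma 1. Define
$$J_\ell(\nu)=\max_{z\in Z}\langle\nu,\chi_{\ell,z}\rangle.$$
By Lemmas 1 and 2, there is $c_0>0$ such that, on the whole simplex,
$$I_\ell-J_\ell\ge c_0\operatorname{dist}(\cdot,Z)^2,\qquad (1-\lambda)J_\ell+\lambda J_{\ell'}\ge\mathcal E_{\ell\ell'}.\tag{3}$$
Here $\lambda$ is the weight in Lemma 2 for the ordered pair $(\ell,\ell')$.

We next find polynomials $q_\ell$ with
$$|q_\ell-J_\ell|\le\tfrac{c_0}2\operatorname{dist}(\cdot,Z)^2.\tag{4}$$
By (7), the maximum defining $J_\ell(z)$ is attained only at $z$. So $J_\ell$ is linear near each $z\in Z$. Choose a polynomial $T_\ell$ that agrees with $J_\ell$ to second order at these finitely many points, and put $\omega(\nu)=\prod_{z\in Z}\|\nu-z\|_2^2$.

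The function $(J_\ell-T_\ell)/\omega$ extends continuously to the simplex. Approximate it uniformly by a polynomial $r_\ell$, and set $q_\ell=T_\ell+\omega r_\ell$. Since $\omega\le C\operatorname{dist}(\cdot,Z)^2$, a good enough approximation gives (4). Together, (3) and (4) imply
$$I_\ell+\lambda(q_{\ell'}-q_\ell)\ge\mathcal E_{\ell\ell'}.\tag{5}$$

Let $H_0$ count the subject head and the frequency heads for $(q_\ell)_\ell$. When $L=2$, the set $Z$ is a single point. We can then take $q_\ell=J_\ell$, which is linear, so $H_0=2$.

Put $n=\min\{\lfloor(H-H_0)/(G+1)\rfloor,\ S-1\}$ and $N=S-n$. With at most $H$ heads, compute
$$y_\ell=-Nq_\ell(\hat\mu)+\sum_{i=N}^{S-1}\log K_\ell(g_i,g_{i+1})$$
with error at most $1/2$ in each logit. A mistake under type $\ell$ requires $y_{\ell'}\ge y_\ell-1$ for some $\ell'\ne\ell$.

Let $A=K_\ell^{1-\lambda}\circ K_{\ell'}^\lambda$. Markov's inequality and the Markov property bound the probability of this event by
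$$e\,\mathbb E_\ell\, e^{\lambda(y_{\ell'}-y_\ell)}\le e\,\mathbb E_\ell\big[e^{N\lambda(q_\ell-q_{\ell'})(\hat\mu)}\big]\ \max_b\,(A^n\mathbf 1)(b),$$
where $A^n$ is a matrix power.

The vector $\hat\mu$ takes at most $(N+1)^G$ values. By Lemma 1(iii) and (5), the expectation on the right is at most $\kappa^{-1}(N+1)^Ge^{-N\mathcal E_{\ell\ell'}}$.

By Perron–Frobenius and Lemma 2, the last factor is at most $Ce^{-n(\mathcal E_{\ell\ell'}+c)}$. Here $c\ge0$, and $c>0$ for generic chains. Summing over $\ell'$ and using $n\ge\min\{H,S\}/(G+1)-C$ completes the proof. ∎

**Proof of Proposition 1.** Transition heads for all $S-1$ transitions compute the log-likelihoods of all types, up to a common constant. There are finitely many inputs, so a sufficiently accurate approximation always selects a type of maximum likelihood. With the subject head, this is a Bayes rule.

With two layers, use $G+1$ transition heads in the first layer, at relative positions $-1$ and $0$. At the position of each $g_i$ with $i\ge2$, they write $\psi(g_{i-1},g_i)$ into $L$ spare coordinates. One second-layer head averages these vectors, and another serves as the subject head.

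The inequality $\mathcal B>\mathcal E$ follows from the last assertion of Lemma 2. ∎

### B.3 Dirichlet grammars

**Proof of Proposition 2.** Represent each matrix as $K(b,b')=\gamma_{bb'}/\sum_{b''}\gamma_{bb''}$, with independent $\mathrm{Gamma}(\alpha)$ variables. Let $\gamma'$ denote the array of another type. Consider the averages
$$\frac1G\sum_{b'}\gamma_{bb'},\qquad\frac1G\sum_b\gamma_{bb'},\qquad\frac1G\sum_b\gamma_{bb'}\gamma_{bb''},\qquad\frac1G\sum_{b'}\sqrt{\gamma_{bb'}\gamma'_{bb'}}.$$
There are $O(G^2)$ of them, and each has centred sixth moment $O(G^{-3})$. With probability $1-o(1)$, all are within $o(1)$ of their means. We work on this event.

Every row of $K_\ell^{1/2}\circ K_{\ell'}^{1/2}$ then sums to $(\mathbb E\sqrt\gamma)^2/\alpha+o(1)$. The spectral radius is at most the largest row sum, and $\mathbb E\sqrt\gamma=\Gamma(\alpha+\frac12)/\Gamma(\alpha)$. This proves the bound on $\mathcal B$.

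Now fix $K=K_\ell$, and let $d$ be its vector of column sums. We have $\|d-\mathbf 1\|_\infty=o(1)$, and all entries of $K^\top K$ are at least $1/(2G)$. Thus $\mathcal L=\operatorname{diag}(d)-K^\top K$ is the Laplacian of a complete graph with edge weights at least $1/(2G)$. Its spectral gap is at least $1/2$.

The entries of $\mathbf 1-d$ sum to zero, so $\mathcal L\xi=\mathbf 1-d$ has a solution, and
$$\xi^\top\mathcal L\xi\le2\|\mathbf 1-d\|_2^2.$$
Evaluating the equation at a largest and a smallest coordinate of $\xi$ gives $\max\xi-\min\xi\le4\|\mathbf 1-d\|_\infty=o(1)$. Therefore
$$K^\circ(b,b')=K(b,b')\big(1+\xi_{b'}-(K\xi)_b\big)$$
is nonnegative. Its rows sum to one, and the equation for $\xi$ says that its columns do too.

For any $v>0$, Jensen's inequality gives
$$\log(Kv)(b)\ge(K^\circ\log v)(b)-\mathrm{KL}\big(K^\circ(b,\cdot)\,\|\,K(b,\cdot)\big).$$
Average over $b$ and bound KL by chi-square. For the uniform distribution $u$, this gives
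$$I_\ell(u)\le\frac1G\sum_{b,b'}K(b,b')\big(\xi_{b'}-(K\xi)_b\big)^2=\frac{\xi^\top\mathcal L\xi}G\le\frac2G\|\mathbf 1-d\|_2^2.$$

Unconditionally, independence of the rows and the Dirichlet variance formula give $\mathbb E\|\mathbf 1-d\|_2^2=(G-1)/(\alpha G+1)\le1/\alpha$. Since $\mathcal E\le I_1(u)+I_2(u)$, Markov's inequality finishes the proof. ∎

### B.4 Helper lemmas

**Lemma 1 (Tilting).** *Let $K$ be stochastic with entries at least $\kappa$, and let $I$ be its rate function.*

*(i) The function $I$ is finite, nonnegative, convex and lower semicontinuous. It vanishes at the stationary law.*

*(ii) If $\mu$ has full support, the supremum defining $I(\mu)$ is attained at a vector $v$ that is unique up to scale. Put $\chi=\log(v/Kv)$, and define $\tilde K$ by*
$$K(b,b')=\tilde K(b,b')\,e^{-\chi(b)}\,\frac{v(b)}{v(b')}.\tag{6}$$
*Then $\tilde K$ is positive and stochastic, $\mu\tilde K=\mu$, and $\chi\le\log(\mu/\kappa^2)$. The function $I$ has gradient $\chi$ at $\mu$, and $I(\mu)=\langle\mu,\chi\rangle$. For some $c_\mu>0$ and all $\nu$,*
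$$I(\nu)\ge\langle\nu,\chi\rangle+c_\mu\|\nu-\mu\|_2^2.\tag{7}$$

*(iii) The frequency vector $\hat\mu$ of the first $N$ tokens satisfies $P(\hat\mu=\nu)\le\kappa^{-1}e^{-NI(\nu)}$.*

*Proof.* Normalize $\max v=1$ throughout, so that $\kappa\le Kv\le1$.

(i) The function $I$ is a supremum of linear functions. These include zero and are bounded above by $\log(1/\kappa)$. At the stationary law, the inequality $\log Kv\ge K\log v$ shows that all of them are nonpositive.

(ii) The objective tends to $-\infty$ as $\min v\to0$, locally uniformly in $\mu$. It is strictly concave in $\log v$ modulo constants. This gives existence and uniqueness, and Danskin's theorem gives the gradient.

We have $\tilde K(b,b')=K(b,b')v(b')/(Kv)(b)$, and the first-order condition is $\mu\tilde K=\mu$. It implies $\mu\ge\kappa v$, which gives the bound on $\chi$.

Substituting $vv'$ in the definition of $I$ shows that $I(\nu)=\langle\nu,\chi\rangle+\tilde I(\nu)$, where $\tilde I$ is the rate function of $\tilde K$. By Jensen's and Pinsker's inequalities,
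$$\tilde I(\nu)\ge\sup_{v'>0}\big(\langle\nu,\log v'\rangle-\log\langle\nu\tilde K,v'\rangle\big)=\mathrm{KL}(\nu\|\nu\tilde K)\ge\tfrac12\|\nu-\nu\tilde K\|_1^2.$$
The positive kernel $\tilde K$ contracts $\ell_1$ distances between distributions by a factor $1-\eta<1$. Hence $\|\nu-\nu\tilde K\|_1\ge\eta\|\nu-\mu\|_1$, which proves (7).

(iii) Successive conditioning gives
$$\mathbb E\Big[(Kv)(g_N)\prod_{i=1}^N\frac{v(g_i)}{(Kv)(g_i)}\Big]=\mathbb E\,v(g_1)\le1.$$
Restrict to the event $\hat\mu=\nu$, use $Kv\ge\kappa$, and optimize over $v$. ∎

**Lemma 2 (Confusable frequencies).** *For $\ell\ne\ell'$, there are a distribution $\mu$ with full support and a weight $\lambda\in(0,1)$ such that*
$$I_\ell(\mu)=I_{\ell'}(\mu)=\mathcal E_{\ell\ell'},\qquad(1-\lambda)\chi_\ell+\lambda\chi_{\ell'}=\mathcal E_{\ell\ell'}\mathbf 1,$$
*where the gradients are taken at $\mu$. Moreover, $\varrho(K_\ell^{1-\lambda}\circ K_{\ell'}^\lambda)\le e^{-\mathcal E_{\ell\ell'}}$, with strict inequality if $K_\ell/K_{\ell'}$ does not have rank one.*

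*Proof.* Let $\mu$ minimize $\max\{I_\ell,I_{\ell'}\}$, and suppose that it has a zero coordinate. Put $\mu_\eta=(1-\eta)\mu+\eta u$, with $u$ uniform. For either rate function, with gradient $\chi_\eta$ at $\mu_\eta$,
$$I(\mu_\eta)=\langle\mu_\eta,\chi_\eta\rangle\le(1-\eta)I(\mu)+\eta\langle u,\chi_\eta\rangle.$$
Since $\chi_\eta\le\log(\mu_\eta/\kappa^2)$, the last inner product tends to $-\infty$ as $\eta\to0$. Both rate functions are thus smaller at $\mu_\eta$ for small $\eta$, a contradiction. So $\mu$ has full support.

If the two values at $\mu$ differed, the larger function would have a local minimum there. By convexity its value would be zero, which is impossible. So both values equal $\mathcal E_{\ell\ell'}$.

If this value is zero, then $v=\mathbf 1$ is optimal and both gradients vanish, so take $\lambda=1/2$. Otherwise, optimality makes some convex combination of the gradients a constant vector. Pairing with $\mu$ identifies the constant as $\mathcal E_{\ell\ell'}$. The weight cannot be $0$ or $1$, since (7) would then make a rate function positive everywhere.

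By (6), the matrix $K_\ell^{1-\lambda}\circ K_{\ell'}^\lambda$ is diagonally similar to $e^{-\mathcal E_{\ell\ell'}}\tilde A$, where $\tilde A=\tilde K_\ell^{1-\lambda}\circ\tilde K_{\ell'}^\lambda$. The matrix $\tilde A$ is positive, and its row sums are at most one. Unless $\tilde K_\ell=\tilde K_{\ell'}$, some row sum is smaller than one, and then $\varrho(\tilde A)<1$. If the tilted kernels are equal, (6) shows that $K_\ell/K_{\ell'}$ has rank one. ∎

**Lemma 3 (Radial isotropy).** *Let $u$ be a random nonzero vector in $\mathbb R^r$ with finitely many values. There are a nonzero subspace $V$ and a linear isomorphism $B:V\to\mathbb R^d$ with the following property. If $\hat u=Bu/\|Bu\|$ on $\{u\in V\}$ and $\hat u=0$ otherwise, then $\mathbb E\,\hat u\hat u^\top\succeq r^{-1}\mathrm{Id}$.*

*Proof.* Among the nonzero subspaces that maximize $P(u\in V)/\dim V$, choose one of least dimension $d$. Its ratio is at least $1/r$. Condition on $u\in V$ and identify $V$ with $\mathbb R^d$. Every proper nonzero subspace $V'$ now has probability less than $\dim V'/d$.

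We claim that $\Phi(B)=\mathbb E\log\|Bu\|$ attains its minimum over $\det B=1$. By polar decomposition, it suffices to consider positive definite $B$, with eigenvalues $\beta_1\le\dots\le\beta_d$.

Take a sequence with $\beta_d/\beta_1\to\infty$, and pass to a subsequence along which the orthonormal eigenvectors converge. Let $V_i$ be the span of the first $i$ limiting eigenvectors. For $u\in V_i\setminus V_{i-1}$, we have $\log\|Bu\|\ge\log\beta_i-O(1)$. Summation by parts and $\prod_i\beta_i=1$ give
$$\Phi(B)\ge\sum_{i<d}\Big(\frac id-P(u\in V_i)\Big)\log\frac{\beta_{i+1}}{\beta_i}-O(1)\longrightarrow\infty.$$
This proves the claim.

At a minimizer, differentiate along $e^{\tau A}B$ for symmetric traceless $A$. The result is that the conditional second moment of $\hat u$ equals $\mathrm{Id}/d$. Multiplying by the original probability of $\{u\in V\}$, which is at least $d/r$, proves the lemma. ∎

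We say that $W(x_1,\dots,x_t)$ has *rank at most $R$* if, for each $j$, the functions of $x_j$ obtained by fixing the other variables span a space of dimension at most $R$.

**Lemma 4 (A low-rank function concentrated on one sign).** *Let $x_1,\dots,x_t$ be independent random variables on finite sets, and let $A=\prod_jA_j$ have positive probability. Suppose that $F=p(z_1(x_1)+\dots+z_t(x_t))$ never vanishes, where $z_j(x_j)\in\mathbb R^k$ and $p$ has degree at most $D\ge 1$. Let $m\ge1$ be an integer, and put $R=(4mD+1)^{k+1}$. Then there are a sign $\sigma$ and a function $W$ of rank at most $R$ such that*
$$0\le W\le1,\qquad\mathbb EW\ge\tfrac12P(A)R^{-t},\qquad W\le\mathbf 1[x\in A,\ \sigma F>0]+16^{-m}.$$

*Proof.* Let $u_j(x_j)$ list the monomials of degree at most $mD$ in $z_j(x_j)$. This vector is nonzero and has dimension at most $R$. The power $F^m$ is a multilinear form in $u_1,\dots,u_t$.

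Apply Lemma 3 to $u_j$ conditioned on $A_j$, obtaining $V_j$ and $B_j$. When $x_j\in A_j$ and $u_j\in V_j$, put $w_j=1/\|B_ju_j\|$ and $\hat u_j=w_jB_ju_j$. Otherwise put $w_j=0$ and $\hat u_j=0$. Then
$$\|\hat u_j\|\le1,\qquad\mathbb E\,\hat u_j\hat u_j^\top\succeq\frac{P(A_j)}R\,\mathrm{Id}.$$

Restricting the multilinear form to the subspaces $V_j$ and changing bases gives a tensor $\mathsf T$ with
$$F^m\prod_jw_j=\langle\mathsf T,\ \hat u_1\otimes\dots\otimes\hat u_t\rangle$$
at every input. Since $F$ never vanishes, $\mathsf T\ne0$. Using its Euclidean norm, define
$$Y=F\cdot\Big(\prod_jw_j\Big/\|\mathsf T\|\Big)^{1/m}.$$
Cauchy–Schwarz gives $|Y|\le1$. By independence, the second moment of $\hat u_1\otimes\dots\otimes\hat u_t$ is the tensor product of the second moments. Hence $\mathbb EY^{2m}\ge P(A)R^{-t}$.

Set $W_\pm=\big((1\pm Y)/2\big)^{4m}\in[0,1]$. Since $(1+|Y|)/2\ge|Y|^{1/2}$, we have $W_++W_-\ge Y^{2m}$. One of these functions, $W=W_\sigma$, therefore has the required mean.

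If $\sigma Y\le0$, then $W\le16^{-m}$. If $\sigma Y>0$, then $x\in A$ and $\sigma F>0$. This proves the pointwise bound.

Finally, as a function of $x_j$, $W$ lies in the span of the products of $w_j^{i/m}$, for $0\le i\le4m$, with monomials of degree at most $4mD$ in $z_j$. Here $w_j^0=1$. There are at most $R$ such products. ∎

**Lemma 5 (From independent to Markov tokens).** *Let $K'$ be a positive stochastic matrix with stationary law $\mu$. Split $n\ge2$ positions into intervals of length at most $t$, and let $x_j$ list the $j$th tokens of the intervals. Let $Q=\mu^{\otimes n}$, and let $P'$ run independent stationary $K'$ chains on the intervals. If $0\le W\le1$ has rank at most $R$ in $x_1,\dots,x_t$, then*
$$\mathbb E_{P'}W\ge c\,\big(R^{-t}\,\mathbb E_QW\big)^{C\log n},$$
*where $c,C>0$ depend only on $K'$.*

*Proof.* Let $\Pi$ have all rows equal to $\mu$. Choose $\rho\in[1/2,1)$ such that $K'=(1-\rho)\Pi+\rho K''$ with $K''$ stochastic. Then $\mu K''=\mu$. For complex $w$, put $K_w=\Pi+w(K''-\Pi)$ and
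$$U(w)=\sum_gW(g)\prod_{\text{intervals }[i_0,i_1]}\mu(g_{i_0})\prod_{i=i_0}^{i_1-1}K_w(g_i,g_{i+1}).$$
This is a polynomial with $U(0)=\mathbb E_QW$ and $U(\rho)=\mathbb E_{P'}W$.

*Bound on the unit disc.* On $L^2(\mu)$, the operator $K_w$ fixes constants and acts as $wK''$ on their orthogonal complement. It is therefore a contraction for $|w|\le1$.

Pad every interval to length $t$ with unused tokens. This leaves $U$ unchanged, because the rows of $K_w$ sum to one. If there are $n'$ intervals, then $\mathcal K=K_w^{\otimes n'}$ is a contraction on $L^2(\mu^{\otimes n'})$. When $W$ is replaced by a product $\prod_jf_j(x_j)$ with $|f_j|\le1$, the sum defining $U$ equals
$$\mathbb E_{\mu^{\otimes n'}}\big[f_1\,\mathcal K\big(f_2\,\mathcal K(\cdots\mathcal Kf_t)\big)\big],$$
which has modulus at most one.

We now expand $W$ in such products. Given a $d$-dimensional space of functions on a finite set, choose points $y_1,\dots,y_d$ that maximize the absolute evaluation determinant of a basis. By Cramer's rule, there are functions $f_i$ with $|f_i|\le1$ such that every $f$ in the space equals $\sum_if(y_i)f_i$.

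Apply this in each variable. It writes $W$ as a sum of at most $R^t$ products, whose coefficients are values of $W$. Hence $|U(w)|\le R^t$ for $|w|\le1$.

*Bound near $\rho$.* Let $\kappa'$ be the smallest entry of $K'$. If $|w-\rho|\le1/n$, then $|K_w|\le\big(1+1/(n\kappa')\big)K'$ entrywise. Since $W\ge0$, the unpadded formula gives $|U(w)|\le e^{1/\kappa'}U(\rho)$.

*Interpolation.* The map $w(\zeta)=(\rho-\zeta)/(1-\rho\zeta)$ preserves the closed unit disc, sends $\rho$ to $0$, and satisfies $|w(\zeta)-\rho|\le2|\zeta|$ there. Hadamard's three-circles theorem says that the logarithm of the maximum modulus of a holomorphic function on a circle is convex in the logarithm of the radius. Apply it to $U(w(\zeta))$ at the radii $1/(2n)<\rho<1$. This gives
$$U(0)\le\big(e^{1/\kappa'}U(\rho)\big)^\theta R^{t(1-\theta)},\qquad\theta=\frac{\log(1/\rho)}{\log(2n)}.$$
Thus $U(\rho)\ge e^{-1/\kappa'}\big(R^{-t}U(0)\big)^{1/\theta}$. Since $R^{-t}U(0)\le1$ and $1/\theta\le C\log n$, the lemma follows. ∎
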